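# Path commodities for the pooling problem: the strength and the price of complete disaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Kalinowski and Rigterink strengthened the linear relaxation of the pooling problem by splitting the flow into increasingly fine commodities. We study the limit of this process, in which every path is a commodity. Labelling the flow in a pool by the path behind it, or by the path ahead of it, gives exactly the bound of input commodities, or of output commodities, respectively. Using both labels can improve on all of their formulations by a factor greater than $\sqrt{|J|}/2$, where $J$ is the set of outputs. We prove unconditionally that this two-sided relaxation has no compact substitute. In the worst case, a linear relaxation that is at least as strong for every cost vector needs $2^{\Omega(\sqrt{|A|})}$ inequalities, where $A$ is the set of arcs. If no cycle has negative cost, comparing the exact two-sided bound with a given number is EXP-complete and takes worst-case time $2^{\Theta(|A|)}$, up to polynomial factors. If negative cycles are allowed, the comparison is undecidable, although the nonconvex pooling problem itself is in PSPACE. Both hardness results hold for bounded numbers of inputs, outputs and qualities.

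**Keywords** Pooling problem · Multi-commodity flow · Linear relaxation · Extended formulation · Computational complexity

## 1 Introduction

Global optimization methods for the pooling problem rely on linear relaxations, which are commonly tightened by splitting the flow into commodities. Boland, Kalinowski and Rigterink [5] labelled flow by its input, by its output, and by both. On their benchmark instances, the finest of these labels added little to the bound. In Section 6.2 they report that they also tried whole paths as labels. They saw no computational benefit, found the enumeration of paths prohibitive, and left the formulation unstated.

This raises two questions. Can path commodities give a much better bound? If so, can the bound be obtained without enumerating paths, as it can for ordinary multi-commodity flows?

The answers are yes and no. We state three natural path formulations, two one-sided and one two-sided, and prove the following.

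1. The one-sided formulations gain nothing over input and output commodities (Theorem 3).
2. The two-sided formulation can beat every formulation of [5] by a factor greater than $\sqrt{|J|}/2$ (Theorem 4).
3. No linear relaxation of polynomial size is at least as strong as the two-sided one for all cost vectors (Theorem 6).
4. Deciding whether the two-sided bound is at most a given number is EXP-complete in the absence of negative cycles, and undecidable in general (Theorems 11 and 12).

The last two theorems concern the exact bound. Their hardness statements persist if the blending and capacity constraints of each pool are convexified exactly.

## 2 Literature review

**Formulations.** The pooling problem is due to Haverly [10]. Alfaki and Haugland [1] extended the PQ-formulation [18] to networks with pool-to-pool arcs. For networks without such arcs, they combined source and terminal proportions in the STP-formulation [2]. Our two-sided formulation extends STP to paths of any length. Dey, Kocuk and Santana [8], and Jalilian and Kocuk [12], treat blending as a rank-one condition and convexify it pool by pool.

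**Worst-case results.** Pooling is strongly NP-hard [2]. Its decision version is an existential sentence over the reals, so it lies in PSPACE [6]. Dey and Gupte [7] proved that the worst-case ratio between the PQ-bound and the optimum is the number of outputs. We know of no earlier analysis of path commodities in networks with pool-to-pool arcs.

**Hard linear programs.** Průša and Werner [15] showed that a standard relaxation for graphical models can encode any linear program. Ito, Kobayashi and Watrous [11] proved EXP-completeness for the exponentially large linear programs of no-signalling games. Saturated arcs play a role similar to no-signalling conditions in our networks.

Iterating a polyhedral system exponentially often is known to be EXP-hard; see Balaji et al. [3], [19, Section 11] and [20, Lemma 37]. We claim no novelty for this fact. Lemmas 9 and 10 give a version with the fixed matrices and bounded numbers that we need, using the stack encoding of Siegelmann and Sontag [17] and complementary slackness. We also use recursive doubling [16], loop erasure [13], and an encoding of Post's problem familiar from probabilistic automata [4]. The new step is that the path relaxation of a small pooling network can execute such computations (Lemmas 7 and 8).

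## 3 Problem definition

We follow the notation of [5]. The nodes of a directed graph $G=(V,A)$ are partitioned into inputs $I$, pools $L$ and outputs $J$. No arc enters an input or leaves an output. Cycles are allowed. All data are rational, and all capacities are positive.

A *flow* is a vector $y\in\mathbb R^A_{\ge0}$ that is conserved at the pools. We write $y_v$ for the flow through a node $v$. The capacity constraints are
$$y_v\le C_v\quad(v\in V),\qquad y_a\le u_a\quad(a\in A).\tag{1}$$
Input $i$ has value $\lambda_{ik}$ in quality $k\in K$. If $F_{ij}$ is the amount that travels from $i$ to $j$, the quality constraints are
$$\mu^{\min}_{jk}\sum_iF_{ij}\le\sum_i\lambda_{ik}F_{ij}\le\mu^{\max}_{jk}\sum_iF_{ij}\qquad(j\in J,\ k\in K).\tag{2}$$
Pools mix their contents perfectly, and the objective is to minimize $\sum_ac_ay_a$. The optimal value is denoted by $z$. With one additional $0/1$-valued quality, an output can be made to *refuse* any given set of inputs.

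## 4 Formulations

All our formulations use the same device. Fix a pool $v$, and let $\delta$ be either $\delta^{\rm out}(v)$ or $\delta^{\rm in}(v)$. Split the flows on $\delta$ into commodities $h$, so that $y_a=\sum_hx_{ha}$ with $x_{ha}\geq0$. Introduce fractions $q_{hv}\ge0$ with $\sum_hq_{hv}=1$. Perfect mixing is expressed by
$$x_{ha}=q_{hv}y_a\qquad(a\in\delta).\tag{3}$$
The PQ-relaxation replaces (3) by
$$x_{ha}\le u_aq_{hv}\quad(a\in\delta),\qquad\sum_{a\in\delta}x_{ha}\le C_vq_{hv}.\tag{4}$$
The remaining McCormick inequalities follow by summing over the other commodities. We write $\underline z[\,\cdot\,]$ for the infimum of the cost over the relaxation of a formulation.

### 4.1 Known formulations

In MCF-I-PQ, $y=\sum_ix^I_i$, where $x^I_i$ is a flow that uses no input other than $i$. The constraints are (1), (2), and (3) on the outgoing arcs of each pool. MCF-J-PQ is the mirror image, with a flow $x^J_j$ for each output and with (3) on incoming arcs. At inputs and outputs, the fractions $q^I$ and $q^J$ are the obvious unit vectors.

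MCF-(I×J)-PQ contains both formulations. It adds a third decomposition $y=\sum_{ij}x^{IJ}_{ij}$ into $i$–$j$ flows satisfying (2). On each arc $a=(v,w)$ it has fractions $q^{IJ}_{ija}$ that sum to one and satisfy
$$x^{IJ}_{ija}=q^{IJ}_{ija}y_a,\qquad q^{IJ}_{ija}=q^I_{iv}q^J_{jw}.$$
Both products are relaxed by the McCormick inequalities. This is the strongest of the nine formulations in [5, Lemma 9].

We compare against a further strengthening, called LINK. It also requires that summing $x^{IJ}$ and $q^{IJ}$ over $j$ gives $x^I$ and $q^I$, and that summing over $i$ gives $x^J$ and $q^J$.

### 4.2 New formulations

Paths may repeat pools unless they are called simple. Introduce a variable $f_\pi\ge0$ for every input-to-output path $\pi$. Introduce also a circulation $g\ge0$ among the pools, for flow that no input feeds. Put
$$y_a=g_a+\sum_\pi n_a(\pi)f_\pi,\qquad F_{ij}=\sum_{\pi\text{ from }i\text{ to }j}f_\pi,\tag{5}$$
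where $n_a(\pi)$ counts the occurrences of $a$ in $\pi$.

A *prefix* at a pool $v$ is a path from an input to $v$. A *suffix* at $v$ is a path from $v$ to an output. They define two families of commodities.

- For a prefix $P$ and $a\in\delta^{\rm out}(v)$, let $x_{Pa}$ be the total of $f$ over the paths that begin with $Pa$.
- For a suffix $S$ and $a\in\delta^{\rm in}(v)$, let $x_{Sa}$ be the total of $f$ over the paths that end with $aS$.

Each family has one further commodity $\circ$, with $x_{\circ a}=g_a$, so each family sums to $y_a$.

All three formulations contain (1), (2) and (5). **PATH-I** imposes (3) for prefixes, **PATH-J** imposes it for suffixes, and **PATH** imposes it for both. Their relaxations use (4). If $G$ has cycles, there are countably many variables.

To cover tighter relaxations of PATH, consider at each pool $v$ the matrix $M_v=(f_{PS})$, indexed by prefixes and suffixes. Suppose that $g=0$ and that $f$ satisfies (1) and (2). We call $f$ *locally exact* if every $M_v$ is a countable convex combination of nonnegative matrices of rank at most one, each of which respects the capacities of $v$ and its arcs.

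Each such matrix satisfies (3) for its own arc flows, and hence (4). Since (4) is convex, locally exact solutions are feasible for the relaxation of PATH.

### 4.3 Equivalence of formulations

**Lemma 1.** *Every flow $y$ has a decomposition (5) that satisfies (3) for both prefixes and suffixes.*

*Proof.* Work in the support of $y$, and let $U$ be the set of pools reachable from an input. No flow enters $L\setminus U$, so none leaves it. Let $g$ be the flow inside $L\setminus U$, and put $q_{\circ v}=1$ at those pools.

The set of pools in $U$ that cannot reach an output has no outflow. It therefore has no inflow, and is empty. Hence the random walk that leaves $v$ along $a$ with probability $y_a/y_v$ reaches an output almost surely from $U$. If $T$ is its transition matrix on $U$, then $\mathrm{Id}-T$ is invertible.

Start mass $y_a$ on every arc leaving an input, and let $f_\pi$ be the mass that follows $\pi$. The resulting pool throughputs solve the same nonsingular system as $(y_v)_{v\in U}$, so (5) holds. The Markov property gives (3) in both directions. □

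**Proposition 2.** *PATH-I, PATH-J, PATH, MCF-I-PQ and MCF-J-PQ have the same feasible flows.*

*Proof.* Group the paths by input, or by output, and assign $g$ to any one group. This turns a solution of PATH-I or PATH-J into a solution of the corresponding MCF-formulation.

Conversely, in either MCF-formulation, (3) and conservation determine the commodities on $U$ through a system with matrix $\mathrm{Id}-T$ or its transpose. The grouped paths of Lemma 1 solve that system. They therefore give the same $F_{ij}$ and form a solution of PATH. □

### 4.4 Strength of formulations

**Theorem 3.** *For every instance,*

(a) $\underline z[\text{PATH-I}]=\underline z[\text{MCF-I-PQ}]$ *and* $\underline z[\text{PATH-J}]=\underline z[\text{MCF-J-PQ}]$;

(b) $\underline z[\text{MCF-(I×J)-PQ}]\le\underline z[\text{LINK}]\le\underline z[\text{PATH}]\le z$.

*Proof.* (a) Grouping commodities preserves (4), which gives "$\ge$". For the converse, take a relaxed solution of MCF-I-PQ. Apply Lemma 1 to each flow $x^I_i$, obtaining $(f^i,g^i)$ and prefix fractions $\theta^i_{hv}$. Put
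$$f=\sum_if^i,\qquad g=\sum_ig^i,\qquad q_{hv}=\sum_i\theta^i_{hv}q^I_{iv}.$$
Then $y$ and $F$ are unchanged, and $x_{ha}=\sum_i\theta^i_{hv}x^I_{ia}$. So (4) for prefixes is a nonnegative combination of (4) for inputs. The argument for outputs is symmetric.

(b) Only the middle inequality needs proof. Group a relaxed solution of PATH by input, by output and by both, assigning $g$ to one fixed pair. It remains to define $q^{IJ}$ on an arc $a=(v,w)$. The numbers
$$\alpha_i=q^I_{iv}-x^I_{ia}/u_a,\qquad\beta_j=q^J_{jw}-x^J_{ja}/u_a$$
are nonnegative, and each family sums to $s=1-y_a/u_a$. Put $q^{IJ}_{ija}=x^{IJ}_{ija}/u_a+\alpha_i\beta_j/s$, omitting the last term if $s=0$. This is a probability distribution with marginals $q^I$ and $q^J$, and $x^{IJ}_{ija}\le u_aq^{IJ}_{ija}$. These facts imply the McCormick inequalities for both products. □

**Theorem 4.** *Let $p$ be a prime power and $n=p^2+p+1$. There is an acyclic instance with $|I|=|J|=n$ such that*
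$$\underline z[\text{LINK}]=-(p+1)n,\qquad-2n\le\underline z[\text{PATH}]\le z\le-n.$$

*Proof.* Take a projective plane of order $p$. The network has four layers, which are copies of the points (inputs), the lines (pools), the points (pools) and the lines (outputs). Consecutive layers are joined by incidence.

All nodes and all middle arcs have capacity $p+1$, and the other arcs have capacity $1$. Arcs leaving inputs cost $-1$, and the others cost $0$. Output $j$ refuses the points that are not on $j$. A perfect matching of the incidence graph gives $n$ disjoint paths $(i,j,i,j)$, so $z\le-n$.

For LINK, send one unit along $(i,j,i,j)$ for every incident pair $(i,j)$. A line pool then carries one output commodity, with fraction $1$. It carries $p+1$ input commodities of one unit each, which satisfy (4) with fractions $1/(p+1)$. Point pools are symmetric. Define $q^{IJ}$ as in Theorem 3(b). The cost is $-(p+1)n$, the least that (1) allows.

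For PATH, suppose that $(i,\ell,b,j)$ carries flow. Both points $i,b$ lie on both lines $\ell,j$, so $\ell=j$ or $i=b$. A path with $\ell=j$ is determined by its prefix $P$ at the pool $b$, and by (4) it carries at most $q_{Pb}$. Such paths carry at most one unit for each $b$. Likewise, a path with $i=b$ is determined by its suffix at $\ell$, and such paths carry at most one unit for each $\ell$. The total is at most $2n$. □

The ratio of the two bounds is at least $(p+1)/2>\sqrt{|J|}/2$. On no instance can it exceed $|J|$, by the argument of Dey and Gupte [7]: each commodity $x^J_j$ of a relaxed solution is a feasible flow on its own, so $z\le\underline z[\text{LINK}]/|J|$.

The next lemma gives a condition under which it suffices to enumerate simple paths, as was done in [5].

**Lemma 5.** *If no directed cycle has negative cost, then $\underline z[\text{PATH}]$ is attained with $g=0$ and with $f$ supported on simple paths.*

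*Proof.* Define the loop erasure $E(\pi)$ of a path as follows. Start at its first node, leave along the arc that follows the last visit to the current node, and repeat.

Suppose that $E(\pi)=P'aS'$. Splitting $\pi$ at the retained occurrence of $a$ gives $\pi=PaS$. Then $E(S)=S'$ by construction. Also $E(P)=P'$, because the last visits to the nodes of $P'$ all occur within $P$.

Given a relaxed solution, delete $g$ and move the flow of each $\pi$ to $E(\pi)$. This preserves $F$, and it increases neither $y$ nor the cost. By the previous paragraph, the new commodity flows satisfy
$$x'_{P'a}\le\sum_{P:\,E(P)=P'}x_{Pa}.$$
So (4) holds with $q'_{P'v}=\sum_{P:\,E(P)=P'}q_{Pv}$ and with $q_{\circ v}$ unchanged. Suffixes are treated in the same way. What remains is a finite, bounded linear program. □

## 5 Lower bounds

The instances in this section are specified by node capacities, with $u_{(v,w)}=\min\{C_v,C_w\}$. The proofs rest on one identity. For an arc $a$ at a pool $v$, and the corresponding family of commodities,
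$$\sum_h(u_aq_{hv}-x_{ha})=u_a-y_a,\qquad\text{and every term of the sum is nonnegative.}\tag{6}$$
Thus saturated outgoing arcs of equal capacity receive equal shares of every prefix. Saturated incoming arcs of equal capacity supply equal shares of every suffix.

### 5.1 Size of formulations

We use the theorem of Fiorini et al. [9] that every extended formulation of the correlation polytope $\operatorname{conv}\{\sigma\sigma^{\mathsf T}:\sigma\in\{0,1\}^n\}$ has $2^{\Omega(n)}$ inequalities.

**Theorem 6.** *For each $n\ge2$ there is an acyclic pooling network with $O(n^2)$ arcs and the following property. Suppose that the projection $Y$ of a linear system onto the variables $y$ contains all feasible flows, and that $\min_{y\in Y}c\cdot y\ge\underline z[\text{PATH}]$ for every cost vector $c$. Then the system has $2^{\Omega(n)}$ inequalities.*

*Proof.* Let $d=\binom n2$. For $1\le k<l\le n$, four inputs $(k,l,\alpha,\beta)$, with $\alpha,\beta\in\{0,1\}$, feed a pool $\ell_{kl}$. These nodes have capacity $1$. Such an input *assigns* $\alpha$ to $k$ and $\beta$ to $l$. All pools $\ell_{kl}$ feed a pool $r$ of capacity $d$. There is one further input $i_0$, of capacity $d$.

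For $t=1,\dots,n$ and $\alpha\in\{0,1\}$, a pool $v^\alpha_t$ of capacity $2^{1-t}d$ feeds an output $o^\alpha_t$ and a node $w^\alpha_t$, each of capacity $2^{-t}d$. Output $o^\alpha_t$ refuses the inputs that assign $1-\alpha$ to $t$. Both $r$ and $i_0$ feed $v_1^0$ and $v_1^1$. For $t<n$, each $w^\alpha_t$ is a pool feeding $v^0_{t+1}$ and $v^1_{t+1}$. The nodes $w^\alpha_n$ are outputs with no quality restriction.

For $\sigma\in\{0,1\}^n$, let $\chi^\sigma$ be the indicator vector of the inputs $(k,l,\sigma_k,\sigma_l)$. Route one unit from each of them through the pools $v_t^{\sigma_t}$, and route $d$ units from $i_0$ through the pools $v_t^{1-\sigma_t}$. This is a feasible flow of value $2d$.

Now take any relaxed solution of PATH of flow value $2d$. All arcs entering $r$ are saturated, and by induction on $t$ so are all arcs leaving the pools $v^\alpha_t$. By (6), every prefix at $v_t^\alpha$ is split in half. Hence a fraction $2^{-n}$ of the flow of each input reaches $w_n^0$ or $w_n^1$. Moreover, no input refused by $o^\alpha_t$ sends flow through $v^\alpha_t$.

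Let $S$ be a suffix at $r$ that ends in $w_n^0$ or $w_n^1$. It visits pools $v_t^{\sigma_t}$ for some $\sigma=\sigma(S)$. By (6), it receives exactly $q_{Sr}$ from every $\ell_{kl}$, and this amount must come from the input $(k,l,\sigma_k,\sigma_l)$. So the vector of flows leaving the inputs other than $i_0$ is the convex combination $\sum_S2^nq_{Sr}\chi^{\sigma(S)}$.

By separation, $Y$ is contained in the polytope of flows of the relaxation of PATH. The section of $Y$ at flow value $2d$ therefore projects onto $\operatorname{conv}\{\chi^\sigma\}$, which projects onto the correlation polytope. □

### 5.2 Instances that execute programs

A *program* acts on a vector $\zeta\in\mathbb R^D$ of registers. It is a finite directed graph of instructions, with one initial arc entering from outside. There are three kinds of instruction.

- A *test* has no leaving arc and demands $B\zeta\ge0$ for an integer matrix $B$.
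- A *fork* passes $\zeta$ unchanged along both of its two leaving arcs.
- The instruction *choose*$(T)$ has one leaving arc and may overwrite the registers in $T$ with any real values.

Only choose instructions may have several entering arcs. Every instruction must lie on a path from the initial arc to a test.

A *history* is a finite path that begins with the initial arc. A *run from $\zeta^0$* assigns a vector $\zeta(R)$ to every history $R$, starting with $\zeta^0$, obeying the instructions and passing all tests. Two histories that end on the same arc may receive different vectors. Let $\nu(R)$ be the number of choose instructions passed by $R$, counted with repetition. The run is *small* if $2^{\nu(R)}\|\zeta(R)\|_\infty\le1/3$ for all $R$.

A *circuit* is a similar graph acting on $\eta\in\mathbb R^d$. Its arcs are called *wires*, and its nodes are of three kinds.

- A *copy gate* is a fork.
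- A *mean gate* has one or more entering wires and two leaving wires $e_1,e_2$. It demands $\eta(R)=\frac12(\eta(Re_1)+\eta(Re_2))$ for every history $R$ that enters it.
- A *leaf* has one entering wire and demands $\psi\cdot\eta\ge0$, where $\psi\in\{0,\pm1\}^d$ has an even number of nonzero entries.

In addition, the initial wire $e_0$ enters a copy gate, and one wire $e^*$ leaving that gate ends in a special leaf that demands $\eta=\eta^0$. Every wire lies on a history that ends in a leaf. Runs are defined as for programs.

**Lemma 7.** *Consider a program whose test coefficients have absolute value at most $M\geq1$, and a start vector $\zeta^0$. One can construct a circuit with $d=2MD$ and $O_{M,D}(1)$ nodes per instruction such that:*

(a) *if the circuit has a run, then the program has a run from $\zeta^0$;*

(b) *if the program has a small run from $\zeta^0$, then the circuit has a run in $[-1,1]^d$.*

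*Proof.* Let $\iota:\mathbb R^D\to\mathbb R^d$ repeat each register $2M$ times, and put $\eta^0=\iota(\zeta^0)$. The initial arc of the program becomes the second wire leaving the first copy gate. Forks become copy gates.

A test becomes a tree of copy gates. Its leaves demand $\eta_{k,t}-\eta_{k,t'}\ge0$ for all $k$ and $t\ne t'$. For each distinct row $b$ of $B$, a further leaf demands
$$\sum_k\operatorname{sign}(b_k)\sum_{t\le2|b_k|}\eta_{k,t}\ge0.$$
All supports are even. Together, these conditions say that $\eta=\iota(\zeta)$ for some $\zeta$ with $B\zeta\ge0$.

The instruction choose$(T)$ becomes a mean gate. Its wire $e_1$ continues the program. Its wire $e_2$ leads to the tree for the test "$\zeta_k=0$ for all $k\notin T$".

Suppose that $\eta(R)=2^{\nu}\iota(\zeta)$ enters this gate. Then the admissible values of $\eta(Re_1)$ are exactly the vectors $2^{\nu+1}\iota(\zeta')$ for which $\zeta'$ agrees with $\zeta$ outside $T$. Thus $\eta(R)=2^{\nu(R)}\iota(\zeta(R))$ translates runs in both directions. For a small run these vectors have norm at most $1/3$, and $\eta(Re_2)=2\eta(R)-\eta(Re_1)$ has norm at most $1$. □

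We now turn a circuit into a pooling instance. Consider the random walk on wires that starts at $e_0$, tosses a fair coin at every gate, and stops at a leaf. It stops almost surely. The expected number $\varphi_e$ of visits to a wire $e$ is a positive rational, obtained by solving a linear system. The network is as follows.

- For $k=1,\dots,d$, two inputs $k^+$ and $k^-$ feed a pool $\ell_k$. These nodes have capacity $1$. There are $d$ qualities, and the quality vector of $k^\pm$ is $\pm$ the $k$th unit vector.
- Every wire $e$ becomes a pool of capacity $d\varphi_e$. The pools $\ell_k$ feed a pool $r$ of capacity $d$, which feeds $e_0$.
- At a copy gate, the entering wire feeds the two leaving wires.
- At a mean gate, let $\varphi$ be the sum of $\varphi_e$ over the entering wires. Let $N$ be the least integer with $\varphi/N\le\varphi_e$ for all entering and leaving wires. There are $N$ *relay* pools of capacity $d\varphi/N$. Every entering wire feeds every relay, and every relay feeds both leaving wires.
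- For each $s\in\{\pm1\}^d$ there is an output that requires the quality vector $s/d$ exactly. The wire of a leaf $\psi$ feeds the outputs with $\psi\cdot s\ge0$. The wire $e^*$ feeds an output $j^*$ that requires $\eta^0/d$ exactly. Outputs have capacity $d$, and isolated outputs are deleted.

Arcs entering wire pools cost $-1$, and all other arcs cost $0$. Every flow satisfying (1) costs at least $\tau=-d\sum_e\varphi_e$.

**Lemma 8.** (a) *If $\underline z[\text{PATH}]=\tau$, then the circuit has a run.*

(b) *If the circuit has a run in $[-1,1]^d$, then there is a locally exact solution of cost $\tau$.*

*Proof.* (a) Take a relaxed solution of cost $\tau+\Delta$. Every wire pool is within $\Delta$ of its capacity. Since this applies to $e_0$, it also holds for every arc $(\ell_k,r)$.

For a history $R$, consider the paths whose sequence of wires begins with $R$. Let $\xi_k(R)$ be their flow from $k^+$ minus their flow from $k^-$. Then $|\xi_k(R)|\le1$, and at every gate
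$$\xi(R)=\xi(Re_1)+\xi(Re_2).$$

At a copy gate, the two outgoing arcs have equal capacity. Each is the only arc entering its wire pool, so its slack is at most $\Delta$. By (6), $\|\xi(Re_1)-\xi(Re_2)\|_\infty\le2\Delta$.

Let $R$ end in a leaf $\psi$. The quality vector of output $s$ has inner product $1$ with $s$, while that of each input has inner product $\pm1$ with $s$. So output $s$ is supplied only by the inputs $k^{s_k}$. Let $m_s$ be the sum of $q_{Sr}$ over the suffixes $S$ at $r$ that follow $R$ and end in $s$. Applying (6) to each arc $(\ell_k,r)$ gives
$$\Big\|\xi(R)-\sum_sm_s\,s\Big\|_\infty\le\Delta.$$
Every $s$ with $m_s>0$ satisfies $\psi\cdot s\ge0$.

Finally, the quality constraint at $j^*$ gives $\xi(e_0e^*)=\eta^0y_{e^*}/d$, where $d/2-\Delta\le y_{e^*}\le d/2$.

Now take a sequence of solutions with $\Delta\to0$. There are countably many histories, so all $\xi(R)$ converge along a subsequence. In the limit, put $\eta(R)=2^{|R|-1}\xi(R)$, where $|R|$ is the number of wires in $R$. The relations above say that $\eta$ is a run.

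(b) For a leaf $\psi$, the number $\psi\cdot s$ is even at every vertex $s$ of the cube $[-1,1]^d$. It changes by at most $2$ along an edge, so no edge has its endpoints strictly on opposite sides of $\psi\cdot\eta=0$. The part of the cube with $\psi\cdot\eta\ge0$ is therefore the convex hull of the cube vertices that it contains.

Generate a random path as follows.

1. Perform the random walk on wires, obtaining a history $W$ that ends in a leaf. At each passage through a mean gate, pick a relay uniformly and independently.
2. Draw $s\in\{\pm1\}^d$ from a distribution that depends only on $W$ and has mean $\eta(W)$. At an ordinary leaf, use only vertices with $\psi\cdot s\ge0$, and end the path at output $s$. At the special leaf, end it at $j^*$.
3. Pick $k$ uniformly and independently, and begin the path with $k^{s_k},\ell_k,r$.

Let $f_\pi$ be $d$ times the probability of $\pi$, and let $g=0$. All node capacities hold, and hence so do the arc capacities. Every wire pool is saturated, so the cost is $\tau$. The quality constraints hold by steps 2 and 3.

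Along the walk, $\eta$ is a bounded martingale. Hence
$$\mathbb E[s\mid W\text{ begins with }R]=\eta(R).$$
Conditional on this event, on the relays used so far and on $k$, the input is $k^\pm$ with probability $(1\pm\eta_k(R))/2$. At a copy gate $\eta(Re_1)=\eta(Re_2)$, so every prefix at the entering wire is split equally between its outgoing arcs. The same holds at a wire entering a mean gate, because relays are picked uniformly.

For local exactness, it suffices to partition each $M_v$ into blocks of rank at most one such that each nonzero block, rescaled to total $y_v$, respects the arc capacities.

- At $\ell_k$ and at relays, every incident arc has capacity $C_v$. Use single entries.
- At $r$, use single columns. Since $k$ is independent of the suffix, each column is spread equally over the incoming arcs. The outgoing arc has capacity $C_r$.
- At a wire leaving a mean gate, group the rows that differ only in their last relay. These rows are equal. At other wires, use single rows.

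In the last case, each block is spread equally over the incoming arcs. If the wire enters a gate, the block is also spread equally over the outgoing arcs. On all these arcs the rescaled block reproduces $y$. If the wire enters a leaf, its outgoing arcs have capacity $C_v$. □

### 5.3 Results on networks without negative cycles

Fix an EXP-complete language $\mathcal L\subseteq\{0,1\}^*$ that is decidable in time $2^{O(n)}$ but not in time $2^{o(n)}$. One is obtained as the disjoint union of a padded EXP-complete language and a language given by the time hierarchy theorem. We write $(\cdot)_+$ for the componentwise positive part.

**Lemma 9.** *There are rational matrices $H_0,H_1,H$, a rational vector $x^0$, a coordinate $\mathrm{acc}$ and an integer $\kappa$ with the following property. Given a word $b_1\dots b_n$ with $n\geq1$, put*
$$x^t=(H_{b_t}x^{t-1})_+\quad(1\le t\le n),\qquad x^t=(Hx^{t-1})_+\quad(n<t\le T:=n+2^{\kappa n}).$$
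*Then all entries lie in $[0,3]$, and $x^T_{\rm acc}=1$ if and only if the word belongs to $\mathcal L$.*

*Proof.* We follow [17]. Decide $\mathcal L$ in $2^{O(n)}$ steps by a machine with two binary stacks, which has one accepting state and idles after halting. Encode a stack with contents $a_1a_2\dots$, top first, by $s=\sum_j(2a_j+1)4^{-j}\in[0,1)$. Pushing $b$ gives $(s+2b+1)/4$, and popping $b$ gives $4s-2b-1$.

The vector $x$ has four blocks, only one of which is nonzero at a time. The first block holds a constant $1$, the indicator vector of the state, and the two stack codes. The vector $x^0$ encodes the initial state with empty stacks, and $H_b$ pushes $b$ onto the first stack. The matrix $H$ maps each block to the next, cyclically, copying the constant and any other entries still needed. Four applications perform one machine step.

1. Compute $(4s-j)_+$ for $j=1,2,3$ and both stacks. Then $4s-(4s-1)_+$ indicates a nonempty stack, and $(4s-2)_+-(4s-3)_+$ indicates the top symbol $1$.
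2. A *case* consists of a state and the two tops ($0$, $1$ or empty). Compute its indicator $\chi$ as $(\text{sum of the three indicators}-2)_+$.
3. For each case and each stack, compute $(s'-3(1-\chi))_+$, where $s'\le3$ is the affine update of $s$ prescribed by that case.
4. Obtain the new stack codes and state indicators by summing over the cases.

Choose $\kappa\ge2$ so that $2^{\kappa n}/4$ machine steps suffice. □

Fix a rational $\gamma>0$ such that $\gamma\|H'^{\mathsf T}\|_\infty\le1/3$ for each $H'\in\{H_0,H_1,H\}$. A *record* is a tuple $\omega=(x,p,\rho,m)$ of three vectors and a scalar. Write $\omega\to_{H'}\omega'$ for the linear conditions
$$x'\ge0,\quad x'\ge H'x,\quad0\le p\le\mathbf 1+\gamma\rho',\quad\gamma\rho'\ge-\tfrac12\mathbf 1,\quad\rho=H'^{\mathsf T}p,\quad m=\mathbf 1\cdot x'+\gamma m'.$$
A record is *initial* if $x=x^0$ and $m=\rho\cdot x^0$. It is *final* if $\rho=0$ and $m=0$.

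**Lemma 10.** *Consider chains $\omega^0\to\dots\to\omega^T$ from an initial to a final record that use the matrices in the order of Lemma 9. The $x$-components of every such chain are $x^0,\dots,x^T$. There is such a chain whose entries are bounded by a constant independent of the word.*

*Proof.* Each step satisfies
$$m-\rho\cdot x=\gamma(m'-\rho'\cdot x')+(\mathbf 1+\gamma\rho'-p)\cdot x'+p\cdot(x'-H'x).$$
The last two terms are nonnegative, and $m-\rho\cdot x$ vanishes at both ends of the chain. Hence both terms vanish in every step. Since $\mathbf 1+\gamma\rho'>0$, each coordinate of $x'$ equals either $0$ or the corresponding coordinate of $H'x$. Thus $x'=(H'x)_+$.

For existence, start from the record $(x^T,0,0,0)$ and work backwards. Put $p_k=1+\gamma\rho'_k$ if $(H'x)_k>0$, and $p_k=0$ otherwise. Define $\rho$ and $m$ by their equations. By induction, $\|\gamma\rho\|_\infty\le1/2$, $\|p\|_\infty\le3/2$ and $m=\rho\cdot x$. □

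Programs will use two abbreviations. An *assert* is a fork with one arc leading to a test. The assignment $X:=Y$ stands for choose$(X)$ followed by assert$(X=Y)$.

**Theorem 11.** *For instances without negative cycles, deciding whether $\underline z[\text{PATH}]$ is at most a given rational is EXP-complete. Up to factors polynomial in the input length, it can be decided in time $2^{O(|A|)}$ but not in time $2^{o(|A|)}$. The lower bounds hold for acyclic networks in which $|I|$, $|J|$ and $|K|$ are bounded by a constant and the objective is to maximize the total flow.*

*Proof.* There are at most $2^{|A|}$ simple paths with at least one arc, so Lemma 5 gives the upper bound.

For the lower bound we reduce from $\mathcal L$. The registers are three records $X,Y,Z$ and one scalar that is never overwritten. All conditions are made homogeneous by multiplying their constant terms by this scalar. Initially the scalar is some $\varepsilon>0$ and all other registers are zero.

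The program contains one copy of each of the routines $Q_0,\dots,Q_{\kappa n}$.

- $Q_0$: choose$(\emptyset)$, then test $X\to_HY$.
- $Q_t$: choose$(Z)$, then fork into the branches "$Y:=Z$, go to $Q_{t-1}$" and "$X:=Z$, go to $Q_{t-1}$".

By induction, $Q_t$ has a run exactly when there is a chain of $2^t$ steps $\to_H$ from $X/\varepsilon$ to $Y/\varepsilon$. For a word $b_1\dots b_n$, the main program is:

1. Choose$(X)$ and assert that $X$ is initial.
2. For $t=1,\dots,n$ in turn, choose$(Y)$, assert $X\to_{H_{b_t}}Y$, and set $X:=Y$.
3. Choose$(Y)$, assert that $Y$ is final with $x_{\rm acc}=1$, and go to $Q_{\kappa n}$.

By Lemmas 9 and 10, a run exists if and only if the word belongs to $\mathcal L$. The program is acyclic and has $O(n)$ instructions. So, for a word in $\mathcal L$, the bounded chain of Lemma 10 gives a small run when $\varepsilon=2^{-\kappa'n}$ for a suitable constant $\kappa'$.

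Apply Lemmas 7 and 8. The parameters $D$ and $M$ are constants, and hence $|I|$, $|J|$ and $|K|$ are bounded. The two wires entering $Q_{t-1}$ have equal values $\varphi_e$, so every mean gate has two relays. The network is acyclic, has $O(n)$ arcs and data of $O(n)$ bits each, and is built in polynomial time. We have $\underline z[\text{PATH}]=\tau$ if and only if the word belongs to $\mathcal L$.

Finally, at each gate the entering wires and the leaving wires have the same total capacity. By induction in topological order, all wire pools are saturated if and only if the total flow is $d$. The objective can therefore be replaced by the total flow. □

### 5.4 Results on general networks

**Theorem 12.** *For general instances, it is undecidable whether $\underline z[\text{PATH}]$ is at most a given rational. This holds even if $|I|$, $|J|$ and $|K|$ are bounded by a constant.*

*Proof.* An instance of Post's correspondence problem is a finite list of pairs of nonempty words over $\{1,2\}$. A solution is a nonempty sequence of these pairs whose first and second components concatenate to the same word. Solvability is undecidable [14].

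Read the two concatenations as integers $\alpha$ and $\beta$ in base $3$. As no digit is zero, the words differ if and only if $(\alpha-\beta)^2\ge1$. Appending a digit to either word acts on the vector
$$(\alpha^2,\alpha\beta,\beta^2,\alpha,\beta,1)$$
by one of four fixed integer matrices $H'$, each with $\|H'\|_\infty\le25$.

Take registers $X,Y\in\mathbb R^6$, starting from $X=(0,0,0,0,0,1/24)$ and $Y=0$. A *step* with matrix $H'$ consists of choose$(Y)$, assert$(200Y=H'X)$, and $X:=Y$.

The program begins with choose$(\emptyset)$ and then forks into one branch for each pair of words. The branch performs the steps that append its two words, asserts
$$X_1-2X_2+X_3-X_6\ge0,$$
and returns to the first instruction.

All register values are forced. After each step, $X$ is a positive multiple of the vector of monomials above. Hence a run exists if and only if the Post instance has no solution.

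This run is small. If a history $R$ contains exactly $t$ completed steps, then $\|\zeta(R)\|_\infty\le8^{-t}/24$. It has begun at most $t+1$ steps and at most $t+1$ rounds of the loop, so $\nu(R)\le3t+3$.

By Lemmas 7 and 8, with $D=12$ and $M=200$, we have $\underline z[\text{PATH}]=\tau$ if and only if the Post instance has no solution. □

**Corollary 13.** (a) *The hardness statements of Theorems 11 and 12 hold for every strengthening of the relaxation of PATH that retains all locally exact solutions.*

(b) *It is undecidable whether $\underline z[\text{PATH}]>\underline z[\text{MCF-(I×J)-PQ}]$. On acyclic networks, this cannot be decided in time $2^{o(|A|)}$ times a polynomial in the input length.*

*Proof.* (a) In both reductions, either a locally exact solution has cost $\tau$, or $\underline z[\text{PATH}]>\tau$.

(b) In both reductions, $\tau\le\underline z[\text{MCF-(I×J)-PQ}]\le\underline z[\text{PATH}]$, and the middle number is computable in polynomial time. Knowing whether the second inequality is strict would therefore decide whether $\underline z[\text{PATH}]=\tau$. □

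## 6 Conclusion and outlook

### 6.1 Conclusion

Path commodities improve on the formulations of [5] only when prefixes and suffixes are used together, and then the improvement is unbounded. The exponential effort reported in [5] cannot be avoided for this two-sided bound. No reformulation, column generation scheme or other algorithm computes it exactly in polynomial time, and no compact linear relaxation dominates it for all costs. On acyclic networks, the linear relaxation is harder than the nonconvex problem it relaxes unless PSPACE = EXP. When negative cycles are allowed, it is harder unconditionally.

### 6.2 Outlook: Approximating the bound

Our reductions give no useful gap between the two outcomes, and their constant bounds on the numbers of inputs and outputs are very large. They leave open whether the path bound can be approximated efficiently, and what happens with only two or three outputs. The worst-case ratio between the bounds of LINK and PATH is also open: it is at most $|J|$, and it exceeds $\sqrt{|J|}/2$ for infinitely many values of $|J|$.
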